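# On the Storage Cost of Private Information Retrieval Near Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much each of $N$ databases must store for single-round private retrieval of one of $K$ messages at, or close to, the minimum download cost. The codes may be nonlinear. Tian showed that at capacity the average database stores at least $K-1+N^{-K}$ messages, and used pseudo messages to raise this value to $4/3$ when $N=K=2$. We extend that technique to all parameters and prove the lower bound $K-1+\frac35N^{1-K}$. For two messages, the storage in excess of one message therefore lies between $\frac{3}{5N}$ and $\frac1N$, which determines its order in $N$. A second outer bound shows that, for two messages and up to a logarithmic factor, the same excess is needed whenever the download is within order $1/(N^3\log N)$ of its minimum. Finally, we show that $4/3$ is not the minimum for $N=K=2$, by proving the lower bound $113/84$. For three or more messages we do not prove a matching upper bound.

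## 1 Introduction

In private information retrieval (PIR) [1], a user obtains one of $K$ messages from $N$ databases, and no single database learns which one. Sun and Jafar [2] found the minimum download cost. The storage needed to reach a given download cost is understood for separately MDS-coded messages [3] and for uncoded storage [4], but much less is known when the storage code is arbitrary.

Tian [5] studied the two extreme points of this tradeoff for arbitrary codes. Let $\alpha^*(N,K)$ be the minimum storage per database at the capacity point, measured in messages. He proved
$$\alpha^*(N,K)\ge K-1+N^{-K},\qquad \alpha^*(2,2)\ge 4/3 .$$
The second bound uses pseudo messages, and he remarked that it seems hard to extend to larger $N$ and $K$. Guo, Zhou and Tian [6] later gave further outer bounds from Shannon-type inequalities. To our knowledge, no published bound for arbitrary codes improves on the two values above.

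Even for two messages, these results leave the order of the excess $\alpha^*(N,2)-1$ undecided: the lower bound is $1/N^2$, while a simple linear code needs $1/N$. Arguments for linear codes do not settle the question. For $N=K=2$, linear codes need storage $3/2$ [7], but the nonlinear code of Tian, Sun and Chen [8] needs only about $1.4387$.

Our main result improves the term $N^{-K}$ by a factor of more than $3N/5$, for all $N,K\ge2$. In particular,
$$1+\frac{3}{5N}<\alpha^*(N,2)\le1+\frac1N .$$
Thus nonlinear coding can reduce the excess by at most a constant factor when $K=2$. We also give an outer bound that remains effective at a polynomial distance from capacity when $K=2$, and we show that $\alpha^*(2,2)\ge113/84>4/3$.

The idea is as follows. At capacity, a database stores $K-1$ messages' worth of data plus whatever it reveals about one fixed message. A single answer reveals $N^{-K}$ on average, which accounts for the bound in [5]. We select $N$ answers of the same database and add up what they reveal. Their contributions can overlap, as they do in the code of [8]. We prove a non-Shannon inequality showing that less than two fifths of the total is lost in this way.

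For $N=2$, our selection is the pair of answers to which Sun and Jafar [7] applied Ingleton's inequality. Our basic operation is the conditional copying of Zhang and Yeung [9], which also underlies the pseudo messages of [5]. Repeated copying was used to derive families of inequalities in [10], [11], [12].

## 2 Problem Definition

### 2.1 Codes and Costs

We use the model of [5], with $N,K\ge2$. The messages $W_1,\dots,W_K$ are independent and uniform on the same finite set. Information is measured in messages, so that $H(W_k)=1$. Database $n$ stores an arbitrary function $S_n$ of the messages.

The user has a key $\mathsf F$, uniform on a finite set and independent of the messages. To retrieve $W_k$, the user sends $Q_n^{[k]}=\phi_n(k,\mathsf F)$ to database $n$. The answer $A_n^{(q)}$ to a query $q$ is a function of $S_n$, and its length depends only on $q$. We write $A_n^{[k]}$ for the answer to $Q_n^{[k]}$. There are two requirements.

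1. **Correctness:** $W_k$ is a function of $(A_{1:N}^{[k]},\mathsf F)$.
2. **Privacy:** for each $n$, the distribution of $Q_n^{[k]}$ does not depend on $k$.

The storage cost $\alpha$ and the expected download cost $\beta$ are averages over the databases. The converse proofs use only
$$\alpha\ge\frac1N\sum_nH(S_n),\qquad \beta\ge\frac1N\sum_nH(A_n^{[k]}\mid\mathsf F).$$

### 2.2 The Capacity Point

The minimum download cost is $\beta_0=N^{-1}+\dots+N^{-K}$ [2]. For a given code, put
$$\sigma\triangleq\alpha-(K-1),\qquad \Delta\triangleq N^2(\beta-\beta_0)\ge0 .$$
We define
$$\alpha^*(N,K)\triangleq\lim_{\delta\downarrow0}\ \inf\{\alpha:\ \text{a code has storage cost }\alpha\text{ and }\beta\le\beta_0+\delta\}.$$
A lower bound on $\alpha^*$ thus covers codes that attain the capacity, and also sequences of codes that approach it, such as those of [8].

For $Y=(Y_1,\dots,Y_t)$, the conditional total correlation is
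$$C(Y|U)\triangleq\sum_{i=1}^tH(Y_i|U)-H(Y|U)=\sum_{i=1}^t I(Y_i;Y_{1:i-1}|U).$$
All random variables take finitely many values.

## 3 Outer Bounds Near the Capacity Point

### 3.1 Minimum Storage at Capacity

For $t\ge2$, define
$$c_t\triangleq1-\Big(1-\frac1t\Big)\Big(\frac t{t+1}\Big)^{t-1}=1-\frac{1-t^{-2}}{(1+1/t)^t}.$$
Then $c_2=2/3$ and $c_t\to1-1/e$. Moreover, $c_t>3/5$ for every $t$. This is checked directly for $t\le5$, and for $t\ge6$ it follows from $(1+1/t)^t\ge(7/6)^6>5/2$.

**Theorem 1.** *Every code satisfies*
$$\alpha+\big(K+2+N2^{N+1}\big)\Delta\ \ge\ K-1+c_NN^{1-K}.$$

**Corollary 1.** *For all $N,K\ge2$, we have $\alpha^*(N,K)\ge K-1+c_NN^{1-K}$.*

At $N=K=2$ this is the value $4/3$ of [5]. For two messages it has the right order in $N$.

**Corollary 2.** *For all $N\ge2$,*
$$1+\frac3{5N}<1+\frac{c_N}N\le\alpha^*(N,2)\le1+\frac1N .$$

*Proof.* Only the upper bound remains. It is attained by the code of [13], when each database keeps just its possible answers.

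Let $W_1=(u_1,\dots,u_{N-1})$ and $W_2=(v_1,\dots,v_{N-1})$ be binary vectors, and put $u_0=v_0=0$. Database $n\in\mathbb Z_N$ has the entries $u_i\oplus v_{n-i}$, indexed by $i\in\mathbb Z_N$. Entry $0$ of database $0$ is zero, and is neither stored nor sent.

The user picks $j\in\mathbb Z_N$ uniformly. To retrieve $W_1$, the user asks database $n$ for entry $n-j$, which is $u_{n-j}\oplus v_j$. To retrieve $W_2$, the user asks for entry $j$, which is $u_j\oplus v_{n-j}$. In both cases one answer is the interfering bit, so decoding succeeds. Every query is uniform, so the code is private.

In total $N^2-1$ bits are stored, and $N-1/N$ bits are downloaded on average. Dividing by $N(N-1)$ gives $\alpha=1+1/N$ and $\beta=\beta_0$. ∎

### 3.2 Storage When the Download Is Nearly Minimal

The coefficient of $\Delta$ in Theorem 1 is exponential in $N$. It can be made independent of $N$ at the price of a logarithm.

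**Theorem 2.** *Every code satisfies*
$$\alpha+(K+1)\Delta\ \ge\ K-1+\frac{N^{1-K}}{4\lceil\log_2N\rceil+1}.$$

For comparison, Theorem 2 of [5] can be written as
$$\alpha+\big(N-1+(N-2)N^{K-1}\big)(\beta-\beta_0)\ge K-1+N^{-K}.$$
In our bound the coefficient of $\beta$ is $(K+1)N^2$, and the right side is larger once $N\ge22$.

**Corollary 3.** *Let $K=2$ and $\ell=4\lceil\log_2N\rceil+1$. The infimum of $\alpha-1+3\Delta$ over all codes lies between $1/(N\ell)$ and $1/N$. Every code with $\beta\le\beta_0+1/(6N^3\ell)$ has $\alpha\ge1+1/(2N\ell)$.*

The upper estimate comes from the code in Corollary 2. The range of $\beta$ is also correct up to a logarithmic factor. Indeed, for $N\ge3$, Sun and Tian [14] achieve $\alpha=1$ at $\beta=\frac1{N-1}=\beta_0+\frac1{N^2(N-1)}$.

### 3.3 A Dependence Structure Within One Database

The following lemma contains everything we need about PIR. Its proof is in Appendix A.

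**Lemma 1.** *For every code, there is a random selection, independent of the messages, of one database and $N$ queries to it, whose answers $Y=(Y_1,\dots,Y_N)$ satisfy*
$$\mathbb E\sum_iI(Y_i;W_1)\ge N^{1-K}-\Delta, \tag{1}$$
$$\mathbb E\,C(Y|W_1)\le\Delta, \tag{2}$$
$$\mathbb E\,I(Y;W_2)\le\sigma+(K-1)\Delta, \tag{3}$$
$$\mathbb E\big[I(Y;W_1)+C(Y|W_2)\big]\le\sigma+(K+1)\Delta. \tag{4}$$
*Here the information measures are computed for each fixed selection, and $\mathbb E$ averages over the selection.*

The next two lemmas compare the left side of (1) with the other three. They are proved in Appendices B and C.

**Lemma 2.** *Let $Y=(Y_1,\dots,Y_t)$, $t\ge2$, be jointly distributed with independent random variables $U$ and $V$. Then*
$$c_t\sum_iI(Y_i;U)\le I(Y;U)+C(Y|V)+t2^{t+1}C(Y|U).$$

**Lemma 3.** *Under the same assumptions, with $s=\lceil\log_2t\rceil$,*
$$\sum_iI(Y_i;U)\le I(Y;U)+2s\big[I(Y;U)+C(Y|V)+I(Y;V)+C(Y|U)\big].$$

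*Proof of Theorems 1 and 2.* For each selection, apply the lemmas with $t=N$, $U=W_1$ and $V=W_2$, and then average. Lemma 2 gives
$$c_N(N^{1-K}-\Delta)\le\sigma+(K+1)\Delta+N2^{N+1}\Delta .$$
Since $c_N<1$, Theorem 1 follows. Lemma 3 gives
$$N^{1-K}-\Delta\le\sigma+(K+1)\Delta+2s\big[2\sigma+(2K+1)\Delta\big]=(4s+1)\big(\sigma+(K+1)\Delta\big)-2s\Delta .$$
Since $2s\ge1$, Theorem 2 follows. ∎

## 4 An Improved Outer Bound via Pseudo Answers

For two databases, the constant $c_2=28/42$ can be raised to $29/42$.

**Theorem 3.** *For $N=2$, every code satisfies*
$$\alpha+(K+15)\Delta\ge K-1+\frac{29}{21}\,2^{-K}.$$

**Corollary 4.** $\alpha^*(2,2)\ge113/84>1.345$.

Hence the bound $3\alpha+8\beta\ge10$ of [5] is not tight at the capacity point. Theorem 3 improves on that line only in a small neighborhood of $\beta=3/4$.

### 4.1 A Pseudo Answer Technique

Both Lemma 2 and Theorem 3 rest on one extension of the probability space. We want copies of the answers that are nearly independent of $V$, yet relate to the true answers as the true answers relate to one another.

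If $C(Y|U)=0$, resampling $Y$ given $U$ would achieve this. Near capacity, however, $C(Y|U)$ is only small compared with the message length, and resampling can change the joint distribution completely. We therefore copy one coordinate at a time, each time conditioning on everything built so far. This is a standard way to construct complete multipartite configurations; see, for example, [15].

**Lemma 4.** *Let $Y,U,V$ be as in Lemma 2, let $m\ge1$, and put $\theta=(m+1)^tC(Y|U)$. There is an extension by variables $Y_i^r$, for $1\le i\le t$ and $0\le r\le m$, with $Y_i^0=Y_i$ and the following properties.*

*(a) The joint distribution of $U$ and all the $Y_i^r$ is invariant under permutations of the superscripts, applied separately for each $i$.*

*(b) If $G,G',D$ are disjoint collections of the $Y_i^r$, then*
$$-\theta\le I(G;U|D)-I(G;U|G',D)\quad\text{and}\quad I(G;G'|D)\le I(G;U|D)-I(G;U|G',D)+\theta .$$

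*(c) If $D$ is a collection of the $Y_i^r$ with $r\ge1$, then*
$$\sum_iI(Y_i;U)\le I(U;D)+\sum_iI(Y_i;U|D)+C(Y|V)+t\theta . \tag{5}$$

We call the variables with $r\ge1$ *pseudo answers*. The proof is in Appendix B. The independence of $U$ and $V$ enters through (5), which forces a collection $D$ that predicts the true answers well to be informative about $U$.

### 4.2 Two Databases

Lemma 2 uses one pseudo answer for each true answer. Using two, together with an inequality from [16], gives the following result. It is proved in Appendix D.

**Lemma 5.** *If $Y=(Y_1,Y_2)$ and $U,V$ are independent, then*
$$\frac{29}{42}\big[I(Y_1;U)+I(Y_2;U)\big]\le I(Y;U)+C(Y|V)+13\,C(Y|U).$$

Many four-variable inequalities have been found by computer [11], [17]. We have not checked whether Lemma 5 follows from them; our proof needs no computer search.

*Proof of Theorem 3.* Lemmas 1 and 5 give $\frac{29}{42}(2^{1-K}-\Delta)\le\sigma+(K+14)\Delta$, which implies the claim. ∎

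## 5 Conclusion

We extended the pseudo-message converse to any number of databases and messages. For two messages, this determines the storage in excess of one message within a factor of $5/3$ at capacity, over all single-round codes. It also shows that the minimum storage for two messages and two databases is strictly above $4/3$.

The exact constant in Corollary 2 remains open. For $K\ge3$ we have no matching construction. In particular, we do not know whether $\alpha^*(N,K)-(K-1)$ stays bounded away from zero as $K$ grows with $N$ fixed.

## Appendix A: Proof of Lemma 1

**Consequences of a small download.** For $J\subseteq\{1,\dots,K\}$, let
$$R(J)=\frac1N\sum_nH(A_n^{[k]}|W_J,\mathsf F).$$
Each term is an average of $H(A_n^{(q)}|W_J)$ over the distribution of $Q_n^{[k]}$. By privacy it does not depend on $k$. The same holds if we also condition on the content of any database.

For $k\notin J$, correctness gives the recursion of [2]:
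$$NR(J)\ge H(A_{1:N}^{[k]}|W_J,\mathsf F)=1+H(A_{1:N}^{[k]}|W_{J\cup\{k\}},\mathsf F)\ge1+R(J\cup\{k\}). \tag{6}$$
Put $\beta_j=\sum_{i=1}^{K-j}N^{-i}$, so that $\beta_K=0$ and $N\beta_j=1+\beta_{j+1}$. Downward induction in (6) gives $R(J)\ge\beta_{|J|}$.

Define the nonnegative quantities
$$x_k=R(\{k\})-\beta_1,\qquad \mu_k=\frac1N\sum_nH(A_{1:N}^{[k]}|A_n^{[k]},W_k,\mathsf F).$$
By (6) with $J=\emptyset$,
$$\mu_k+R(\{k\})=H(A_{1:N}^{[k]}|W_k,\mathsf F)\le N\beta-1 .$$
Since $N\beta_0=1+\beta_1$, it follows that
$$N(x_k+\mu_k)\le\Delta . \tag{7}$$

**Storage.** For $j\ne2$, correctness and then privacy give
$$\begin{aligned}
H(W_j|S_n,W_2)&\le\sum_{i\ne n}H(A_i^{[j]}|S_n,W_2,\mathsf F)\\
&=\sum_{i\ne n}H(A_i^{[2]}|S_n,W_2,\mathsf F)\le N\,H(A_{1:N}^{[2]}|A_n^{[2]},W_2,\mathsf F).
\end{aligned}$$
By (7), the average of the last expression over $n$ is at most $\Delta$. As $S_n$ is a function of the messages,
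$$H(S_n|W_2)\ge K-1-\sum_{j\ne2}H(W_j|S_n,W_2).$$
Therefore
$$\frac1N\sum_nI(S_n;W_2)\le\sigma+(K-1)\Delta . \tag{8}$$

**The selection.** Draw a key $\mathsf F_0$ and put $q_i=\phi_i(2,\mathsf F_0)$. For each $i$, draw $\mathsf F_i$ from the distribution of the key conditioned on $\phi_i(1,\cdot)=q_i$. By privacy, this is well defined and $\mathsf F_i$ has the same distribution as $\mathsf F$. Independently, draw a database $n$ uniformly. Set
$$X_i=A_i^{(q_i)},\qquad Y_i=A_n^{(\phi_n(1,\mathsf F_i))}.$$

The vector $X=(X_1,\dots,X_N)$ consists of the answers in a retrieval of $W_2$. The pair $(X_i,Y_i)$ consists of the answers of databases $i$ and $n$ in a retrieval of $W_1$ with key $\mathsf F_i$. Hence
$$\mathbb E\,H(Y_i|W_J)=R(J),\qquad \mathbb E\,H(X_i|Y_i,W_1)\le\mu_1,\qquad \mathbb E\,H(X|W_1)\ge1+\beta_2=N\beta_1,$$
where the last inequality uses (6).

**The four bounds.** The left side of (1) equals
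$$N\big(R(\emptyset)-R(\{1\})\big)\ge N(\beta_0-\beta_1-x_1)\ge N^{1-K}-\Delta .$$

For (2), use $H(Y|W_1)\ge H(X|W_1)-\sum_iH(X_i|Y_i,W_1)$. Together with (7), this gives
$$\mathbb E\,C(Y|W_1)\le N(\beta_1+x_1)-N\beta_1+N\mu_1\le\Delta .$$

Since $Y$ is a function of $S_n$, (3) follows from (8).

Finally, expanding the definitions shows that
$$I(Y;W_1)+C(Y|W_2)=I(Y;W_2)+C(Y|W_1)+\sum_i\big[H(Y_i|W_2)-H(Y_i|W_1)\big].$$
The last sum has expectation $N(x_2-x_1)\le\Delta$. Adding (2) and (3) gives (4). ∎

## Appendix B: Proof of Lemmas 4 and 2

*Proof of Lemma 4.* Start with $(U,Y)$ and treat $i=1,\dots,t$ in turn. At step $i$, let $Z$ be the collection of all current variables other than $U$ and $Y_i$. Replace $Y_i$ by $Y_i^0,\dots,Y_i^m$, drawn independently from the conditional distribution of $Y_i$ given $(U,Z)$.

This step preserves the earlier joint distribution, with $Y_i^0$ in place of $Y_i$. It preserves the symmetries from earlier steps, and it is symmetric in the new superscripts. This proves (a).

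The step changes the total correlation given $U$ from
$$C(Z|U)+I(Y_i;Z|U)\quad\text{to}\quad C(Z|U)+(m+1)I(Y_i;Z|U).$$
The final total correlation is therefore at most $\theta$. In particular, any two disjoint collections of the $Y_i^r$ have mutual information at most $\theta$ given $U$.

Part (b) now follows from the identity
$$I(G;G'|D)=I(G;U|D)-I(G;U|G',D)+I(G;G'|U,D),$$
because the left side is nonnegative and the last term is at most $I(G;G',D|U)\le\theta$.

To complete the extension, draw $V$ from its original conditional distribution given $(U,Y)$, conditionally independently of the pseudo answers. For $D$ as in (c), the independence of $U$ and $V$ gives
$$I(V;D)\le I(V;D|U)\le I(Y;D|U)\le\theta .$$
Consequently,
$$\begin{aligned}
\sum_iI(Y_i;D)&\le t\,I(V;D)+\sum_iI(Y_i;D|V)\\
&\le t\,I(V;D)+C(Y|V)+I(Y;D|V)\\
&=(t-1)I(V;D)+C(Y|V)+I(Y,V;D)\\
&\le(t-1)\theta+C(Y|V)+I(Y,U;D)\\
&\le t\theta+C(Y|V)+I(U;D).
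\end{aligned}$$
The second line uses $\sum_iH(Y_i|D,V)\ge H(Y|D,V)$. The fourth uses the Markov string $V\leftrightarrow(U,Y)\leftrightarrow D$. Since $I(Y_i;U)\le I(Y_i;D)+I(Y_i;U|D)$, we obtain (5). ∎

*Proof of Lemma 2.* Apply Lemma 4 with $m=1$, so that $\theta=2^tC(Y|U)$. Write $T=\sum_iI(Y_i;U)$ and $\tau=C(Y|V)$. Let $f_s$ be the average of $I(Y_B;U)$ over all $B\subseteq\{1,\dots,t\}$ of size $s$. Then $f_1=T/t$ and $f_t=I(Y;U)$.

Fix $2\le s\le t$. Choose a uniform set $B$ of size $s$ and an independent uniform index $i$. Form $B'$ by deleting $i$ from $B$ if $i\in B$, and by deleting a uniform element of $B$ otherwise. By symmetry, $(i,B')$ is uniform among the pairs with $|B'|=s-1$ and $i\notin B'$.

Let $Y_B^1=(Y_j^1)_{j\in B}$. Parts (a) and (b) of Lemma 4 give
$$I(U;Y^1_B)=I(U;Y_B),\qquad I(Y_i;U|Y_B^1)\le I(Y_i;U|Y_{B'}^1)+\theta=I(Y_i;U|Y_{B'})+\theta .$$
The average of $I(Y_i;U|Y_{B'})$ is $f_s-f_{s-1}$. Averaging (5) with $D=Y_B^1$ thus yields
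$$T\le f_s+t(f_s-f_{s-1})+\tau+2t\theta .$$

Put $g_s=T-\tau-2t\theta-f_s$. The last inequality says that $g_s\le\frac t{t+1}g_{s-1}$. Also $g_1\le(1-1/t)T$. Hence $g_t\le(1-c_t)T$, that is,
$$c_tT\le I(Y;U)+\tau+2t\theta . \qquad ∎$$

## Appendix C: Proof of Lemma 3

We first prove a four-variable inequality. Its pattern of coefficients is that of the exponential family of Dougherty, Freiling and Zeger [11]; we derive the form that we need directly.

Let $a,b$ be jointly distributed with independent $U,V$. Put
$$e_U=I(a;b|U)+I(a;U|b),\qquad e_V=I(a;b|V)+I(a;V|b),\qquad e=e_U+e_V .$$
We claim that for every integer $s\ge0$,
$$I(a;U)\le2^{-s}I(a,b;U)+2se . \tag{9}$$

We construct distributions of triples $(a,b,z_j)$, for $j=0,1,\dots$. In each of them, $(a,b)$ has its original distribution, $(a,z_j)$ is distributed as $(a,U)$, and
$$I(a;z_j|b)\le(j+1)e,\qquad I(a,b;z_j)\le2^{-j}I(a,b;U)+2je . \tag{10}$$
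This proves (9), because $I(a;U)=I(a;z_s)\le I(a,b;z_s)$.

For $j=0$, take $z_0=U$. Given $(a,b,z_j)$, attach $(U,V)$ with its original conditional distribution given $(a,b)$, conditionally independently of $z_j$. Since $U$ and $V$ are independent,
$$I(U;z_j)+I(V;z_j)\le I(U,V;z_j)\le I(a,b;z_j).$$
So one of the two variables, which we call $M$, satisfies $I(M;z_j)\le\frac12I(a,b;z_j)$. Moreover,
$$I(a;z_j|M)\le I(a;b|M)+I(a,M;z_j|b)=I(a;b|M)+I(a;z_j|b). \tag{11}$$

Keep only the triple $(a,M,z_j)$, and rename $z_j$ as $z_{j+1}$. Draw a new $b$ from its original conditional distribution given $(a,M)$, conditionally independently of $z_{j+1}$. The two required marginals are unchanged. In the new distribution,
$$I(a;z_{j+1}|b)\le I(a;M|b)+I(a,b;z_{j+1}|M)=I(a;M|b)+I(a;z_{j+1}|M),$$
$$I(a,b;z_{j+1})\le I(M;z_{j+1})+I(a;z_{j+1}|M).$$
By (10) and (11), the first expression is at most $(j+1)e+e_M\le(j+2)e$. The second is at most
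$$2^{-j-1}I(a,b;U)+je+(j+2)e .$$
This is (10) for $j+1$, and (9) is proved.

Now apply (9) with $a=Y_i$ and $b=Y_{1:i-1}$, and sum over $i$. By the chain rule, the terms $e_U$ sum to $C(Y|U)+I(Y;U)$, and the terms $e_V$ sum to $C(Y|V)+I(Y;V)$. The first terms on the right of (9) sum to at most $t2^{-s}I(Y;U)\le I(Y;U)$. ∎

## Appendix D: Proof of Lemma 5

We use the inequality of Makarychev, Makarychev, Romashchenko and Vereshchagin [16]. It states that any five random variables satisfy
$$I(a;b)\le I(a;b|U)+I(a;b|V)+I(U;V)+I(a;b|z)+I(a;z|b)+I(b;z|a). \tag{12}$$

Apply Lemma 4 with $t=m=2$, so that $\theta=9\,C(Y|U)$, and write $\tau=C(Y|V)$. For $0\le i,j\le3$, let $h(i,j)$ be the mutual information between $U$ and a collection of $i$ of the variables $Y_1^r$ and $j$ of the variables $Y_2^r$. It is well defined by Lemma 4(a). Put
$$h_{ij}=\tfrac12\big(h(i,j)+h(j,i)\big).$$
Then $2h_{10}=I(Y_1;U)+I(Y_2;U)$ and $h_{11}=I(Y;U)$. Each inequality below is averaged with the one obtained by exchanging $Y_1$ and $Y_2$.

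First, (5) with $D=Y_1^1$ gives
$$3h_{10}\le h_{11}+h_{20}+\tau+2\theta . \tag{13}$$

Second, (5) with $D$ consisting of all four pseudo answers gives
$$2h_{10}\le h_{22}+2(h_{23}-h_{22})+\tau+2\theta .$$
By Lemma 4(b), both $h_{22}-h_{21}$ and $h_{23}-h_{22}$ are at most $h_{21}-h_{20}+\theta$. Hence
$$2h_{10}\le4h_{21}-3h_{20}+\tau+5\theta . \tag{14}$$

Third, apply (12) with $a=Y_1$, $b=Y_2$ and $z=Y_1^1$. We have $I(a;b)-I(a;b|U)=2h_{10}-h_{11}$, while $I(a;b|V)=\tau$ and $I(U;V)=0$. Parts (a) and (b) of Lemma 4 give
$$I(a;b|z)=I(b;z|a)\le h(1,1)-h(1,0)-h(2,1)+h(2,0)+\theta,$$
$$I(a;z|b)\le2h(1,1)-h(0,1)-h(2,1)+\theta .$$
Substituting into (12) and averaging, we obtain
$$5h_{10}\le5h_{11}+2h_{20}-3h_{21}+\tau+3\theta . \tag{15}$$

Add (13), three times (14), and four times (15). The terms $h_{20}$ and $h_{21}$ cancel, leaving
$$29h_{10}\le21h_{11}+8\tau+29\theta .$$
Dividing by $21$ proves the lemma, since $8/21<1$ and $29\cdot9/21<13$. ∎
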